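# Fair Range k-Supplier Clustering via Augmenting Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair range $k$-supplier clustering asks for at most $k$ suppliers that serve all clients within the smallest possible radius, with the number taken from each group confined to a given interval. For disjoint groups, Lu, Yue, Wu, Lin and Guo used minimum-cost flow to obtain a polynomial-time 3-approximation and a one-pass client-first $(3+\epsilon)$-approximation. We give a short, self-contained proof of both results, with time and space bounds at least as good. Its only combinatorial tool is the augmenting path in an unweighted bipartite graph. The proof checks the lower and upper bounds separately. It therefore also gives a stronger guarantee: both ratios hold against the larger of the two optima obtained by imposing only the lower bounds or only the upper bounds.

## 1 Introduction

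When cluster centers represent a population, one may want each demographic group to supply neither too few nor too many of them. In fair range $k$-supplier, the suppliers form disjoint groups $F_1,\dots,F_m$. A solution opens at most $k$ suppliers, of which between $\alpha_l$ and $\beta_l$ lie in $F_l$. Its cost is the largest distance from a client to the nearest open supplier. Even without groups, no polynomial-time algorithm beats the factor 3 unless $\mathrm P=\mathrm{NP}$ [8].

The main theorem of Lu et al. [11, Theorem 2] attains this factor in $O((nk)^{4.5}\log^2 n)$ time on $n$ points. As usual, one chooses well-separated representative clients and opens a supplier near each. The difficulty is to decide which group serves each representative. Lu et al. use minimum-cost flow for this step. They motivate it with a matching that meets the lower bounds but leaves out a client whose only admissible group is full [11, Fig. 1].

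We show that ordinary matching suffices. Give group $l$ a total of $\beta_l$ slots, and call $\alpha_l$ of them mandatory. Match as many representatives as possible to mandatory slots, and then augment using all slots. An augmenting path may move many representatives, but it occupies just one new slot. Hence the number of suppliers needed beyond the mandatory ones is at most the number of representatives missed in the first round. A solution obeying only the lower bounds shows that few are missed. A solution obeying only the upper bounds shows that the second round matches them all.

### 1.1 Related Work

**Fair range clustering.** Besides [11], the closest work is the 3-approximation for fair range $k$-center by Nguyen, Nguyen and Jones [14]. It builds a network with lower and upper capacities and an extra vertex for the centers not tied to a representative. It then transforms this network to remove the lower capacities and computes an integral maximum flow. Gadekar [5] splits range constraints into unit "equality" and "slack" groups in a parameterized algorithm for sum of radii. Our two kinds of slot correspond to this split.

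**Matching and matroid methods.** Jones, Nguyen and Nguyen [9] match prefixes of Gonzalez's farthest-first order [7] to groups under exact quotas. Gadekar, Gionis and Thejaswi [6] do so for $k$-supplier with lower bounds, using $\alpha_l$ copies of group $l$ and padding the result. We use their framework. The principle that requirements on the two sides of a bipartite matching can be checked separately is due to Mendelsohn and Dulmage [13]. Our contribution is to use this principle to remove the joint treatment of lower and upper bounds from the clustering proof.

The polynomial-time factor 3 also follows by combining earlier results. The subsets of feasible solutions form a matroid by El Halabi et al. [4, Lemma 4.1], and the supplier problem under a matroid constraint has a 3-approximation [2, 3]. This derivation is short to cite, but it rests on a proof of the exchange property and on a matroid intersection algorithm.

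**Large-scale setting.** Running a greedy algorithm at geometrically spaced scales is standard in streaming clustering [12]. Kale [10] uses two passes for matroid center, the first to find representatives and the second to collect nearby centers. Our streaming algorithm takes its scales, its nearest-supplier records and its final selection rule from [11]. Spare elements for meeting lower bounds appear in [4].

### 1.2 Our Contributions

- We prove the offline theorem of [11] with running time $O(nk+m^2k^4)$ (Theorem 1). The proof uses no external result.
- We derive the streaming theorem [11, Theorem 3] from the same selection lemma, without the $mk^2$ term in its space bound (Theorem 2).
- We show that both ratios hold against the larger of the two one-sided optima, which can be as small as a third of the true optimum.

The following table lists what each proof needs in order to select the suppliers.

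| Proof | Encoding of the ranges | Tools |
|---|---|---|
| [11] | Network with costs and lower capacities | Total unimodularity, linear programming |
| [14] ($k$-center) | Network with lower capacities | Removal of lower capacities, integral maximum flow |
| [4] with [2, 3] | Matroid of extendable sets | Exchange property, matroid intersection |
| This paper | Bipartite graph of clients and slots | Augmenting paths |

## 2 Preliminaries and Problem Formulation

Let $C$ be a nonempty set of clients, and let the supplier set $F$ be partitioned into nonempty groups $F_1,\dots,F_m$. Let $d$ be a metric on $C\cup F$, and put $n=|C\cup F|$. Distance evaluations and arithmetic operations take unit time. Write $d(c,S)=\min_{f\in S}d(c,f)$ and $\operatorname{cost}(S)=\max_{c\in C}d(c,S)$.

Given integers $k\ge1$ and $0\le\alpha_l\le\beta_l$, a set $S\subseteq F$ is *feasible* if

$$|S|\le k\qquad\text{and}\qquad \alpha_l\le|S\cap F_l|\le\beta_l\quad\text{for all } l\in[m].$$

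The problem FR-$k$-SUP asks for a feasible set of minimum cost $R^*$. We assume that a feasible set exists. Equivalently, $\alpha_l\le|F_l|$ for all $l$, and $a:=\sum_l\alpha_l\le k$. Replacing $\beta_l$ by $\min\{\beta_l,k\}$, we also assume $\beta_l\le k$.

Among sets of at most $k$ suppliers, let $S^\alpha$ be a cheapest one that obeys the lower bounds, and let $S^\beta$ be a cheapest one that obeys the upper bounds. Put

$$R_0=\max\{\operatorname{cost}(S^\alpha),\operatorname{cost}(S^\beta)\}\le R^*.$$

These objects appear only in the analysis.

**Definition 1.** A set $P\subseteq C$ is *$\lambda$-independent* if its points are pairwise more than $\lambda$ apart. It is a *maximal* $\lambda$-independent set if, in addition, $d(c,P)\le\lambda$ for every $c\in C$.

An *augmenting path* for a matching joins two unmatched vertices and alternates between edges outside and inside the matching. To *augment* is to exchange the two kinds of edge along such a path. We include a proof of the following classical fact [1].

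**Lemma 1.** *In a bipartite graph, every matching that is not maximum has an augmenting path. Augmenting keeps all matched vertices matched and matches exactly one new vertex on each side.*

## 3 Approximation Algorithms for FR-k-SUP

This section gives the two algorithms and their guarantees. All proofs are in Appendices A and B.

### 3.1 Offline Algorithm

The algorithm has three stages. It orders the clients, records nearest suppliers, and selects suppliers by matching.

> **Algorithm 1: Offline algorithm**
>
> 1. Pick any client $p_1$. For $i=2,\dots,\min\{k,|C|\}$, let $p_i$ be a client farthest from $\{p_1,\dots,p_{i-1}\}$. Write $P_i=\{p_1,\dots,p_i\}$ and $r_i=\max_{c\in C}d(c,P_i)$.
> 2. Record the suppliers described in Section 3.1.2.
> 3. Run SELECT$(P_i)$ (Algorithm 2) for every $i$. Among the returned pairs $(\rho,S)$, output the set $S$ with the smallest value of $r_i+\rho$.

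#### 3.1.1 Representative Client Selection

Independent clients need different suppliers, and one of the prefixes is a maximal independent set at the right scale.

**Lemma 2.** *(i) Let $P\subseteq C$ be $2R_0$-independent and let $T\in\{S^\alpha,S^\beta\}$. Any map sending each $p\in P$ to a nearest member of $T$ is injective. In particular, $|P|\le k$.*

*(ii) Some prefix $P_i$ computed by Algorithm 1 is a maximal $2R_0$-independent set.*

#### 3.1.2 Nearest Supplier Identification

For each representative $p$ and each group $l$, record a supplier $f_l(p)\in F_l$ nearest to $p$, together with the distance $d(p,F_l)$. For each group, also record an arbitrary set $A_l\subseteq F_l$ of $\alpha_l$ *spare* suppliers. The last stage needs no other information about $F$.

#### 3.1.3 Matching-based Supplier Selection

Create $\beta_l$ *slots* for group $l$. Call $\alpha_l$ of them *mandatory* and the others *optional*. For a set $P$ of representatives and a radius $\rho$, let $G_\rho$ be the bipartite graph that joins $p\in P$ to every slot of group $l$ whenever $d(p,F_l)\le\rho$.

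> **Algorithm 2: SELECT$(P)$**
>
> For each candidate radius $\rho\in\{d(p,F_l):p\in P,\ l\in[m]\}$, in increasing order:
>
> 1. Start with the empty matching in $G_\rho$ and augment as long as possible, using only mandatory slots. Let $u$ be the number of points of $P$ left unmatched.
> 2. Continue to augment as long as possible, now using all slots.
> 3. If $u\le k-a$ and all of $P$ is matched, do the following. For each $l$, set $S_l=\{f_l(p): p\text{ is matched to a slot of group }l\}$, and add members of $A_l\setminus S_l$ while $|S_l|<\alpha_l$. Return $(\rho,\bigcup_l S_l)$.
>
> If no candidate passes, report failure.

**Lemma 3.** *Let $P\subseteq C$ be nonempty.*

*(i) If* SELECT$(P)$ *returns $(\rho,S)$, then $S$ is feasible and $d(p,S)\le\rho$ for all $p\in P$.*

*(ii) If $P$ is $2R_0$-independent, then* SELECT$(P)$ *returns a pair with $\rho\le R_0$.*

**Theorem 1.** *Algorithm 1 returns a feasible set of cost at most $3R_0\le3R^*$ in $O(nk+m^2k^4)$ time.*

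Since $m\le n$, the running time is $O(n^2k^4)$. Thus Theorem 1 gives both the ratio and the time bound of [11, Theorem 2].

### 3.2 Client-First Streaming Algorithm

In this model, the algorithm makes one pass over the input, and all clients precede all suppliers. Fix $\epsilon\in(0,1]$ and put $\gamma=1+\epsilon/2$.

**Client streaming stage.** Buffer the first $k+1$ distinct clients. If there are at most $k$ clients, keep all of them and put $Q=1$. Otherwise, let $L>0$ be the smallest distance between two buffered clients, let $c_1$ be the first client, and put

$$D=\max_{c\in C}d(c,c_1),\qquad J=\lceil\log_\gamma(D/L)\rceil,\qquad Q=J+1.$$

For $j\ge0$, let $\Delta_j=L\gamma^j$. Build $N_j$ by starting from $\{c_1\}$, reading the clients in order (buffer first), and adding $c$ whenever $d(c,N_j)>\Delta_j$. This produces a maximal $\Delta_j$-independent set. The algorithm maintains $N_0,\dots,N_J$ and discards any set that acquires more than $k$ points.

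There is no need to know $D$ in advance, because $N_j=\{c_1\}$ until some client lies farther than $\Delta_j$ from $c_1$. We compute $D$ and $J$ over the clients seen so far. When a client raises $J$, we initialize the new sets to $\{c_1\}$ before processing that client.

**Lemma 4.** *If $|C|>k$, some set $N_j$ with $j\le J$ is never discarded, is $2R_0$-independent, and has $\Delta_j\le(2+\epsilon)R_0$.*

**Supplier streaming stage.** For each retained client $p$, let $f_l(p)$ be the nearest supplier of group $l$ seen so far. Let $A_l$ consist of the first $\alpha_l$ suppliers of group $l$. When the stream ends, these are the records of Section 3.1.2.

**Post-streaming stage.** If $|C|\le k$, run Algorithm 1 on the stored data. Otherwise, run SELECT$(N_j)$ for every retained set. Among the returned pairs $(\rho,S)$, output the set $S$ with the smallest value of $\Delta_j+\rho$.

**Theorem 2.** *The streaming algorithm returns a feasible set of cost at most $(3+\epsilon)R_0\le(3+\epsilon)R^*$. It uses $O(mkQ)$ space and $O(Q(nk+m^2k^4))$ time.*

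Lu et al. state their bounds in terms of the same $L$ and a distance bound $U\ge D$. Theorem 2 therefore gives the space and time bounds of [11, Theorems 3 and 4].

## 4 Conclusion

For disjoint groups, lower and upper bounds can be handled one after the other by the ordinary matching algorithm. One selection lemma then yields both the offline and the streaming guarantee. Disjointness is used when we count each supplier toward a single group, and we make no claim about overlapping groups.

## Appendix

## A Proofs for the Offline Algorithm

### A.1 Proof of Lemma 1

Let $M$ and $M'$ be matchings with $|M'|>|M|$. Their symmetric difference consists of disjoint alternating paths and even cycles. Some component has more edges from $M'$ than from $M$, and this component is an augmenting path for $M$.

Augmenting along any augmenting path keeps its interior vertices matched and matches its two ends. The path has odd length, so its ends lie on opposite sides. □

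### A.2 Proof of Lemma 2

(i) Every client is within $R_0$ of its image in $T$. Two clients with the same image are therefore within $2R_0$ of each other. Hence the map is injective on $P$, and $|P|\le|T|\le k$.

(ii) Continue the farthest-first order through all of $C$, and let $P_i$ be its longest $2R_0$-independent prefix. By (i), $i\le k$. If $P_i=C$, we are done. Otherwise $d(p_{i+1},P_i)\le2R_0$, and no client is farther from $P_i$ than $p_{i+1}$. □

### A.3 Proof of Lemma 3

(i) Let $t_l\le\beta_l-\alpha_l$ be the number of optional slots of group $l$ occupied at the end. Step 1 occupies no optional slot. Step 2 makes $u$ augmentations, and each occupies one new slot by Lemma 1. Hence $\sum_l t_l\le u$.

At most $\alpha_l+t_l$ representatives are matched to slots of group $l$. Padding is possible because $|A_l|=\alpha_l$, and it stops at size $\alpha_l$. Therefore

$$\alpha_l\le|S_l|\le\alpha_l+t_l\le\beta_l\qquad\text{and}\qquad |S|\le a+u\le k.$$

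Since $S\cap F_l=S_l$, the set $S$ is feasible. Each $p\in P$ is matched to a slot of some group $l$, so $d(p,S)\le d(p,f_l(p))\le\rho$.

(ii) By Lemma 1, Steps 1 and 2 each end with a maximum matching on the slots they may use. We check the two conditions of Step 3 in the graph $G_{R_0}$.

*The lower bounds give $u\le k-a$.* For each $l$, label $\alpha_l$ members of $S^\alpha\cap F_l$ with the distinct mandatory slots of group $l$. At most $k-a$ members of $S^\alpha$ remain unlabeled. Send each $p\in P$ to a nearest member of $S^\alpha$, and pair $p$ with that member's label if it has one. These pairs are edges of $G_{R_0}$. By Lemma 2(i), they form a matching that misses at most $k-a$ points of $P$. Thus $u\le k-a$.

*The upper bounds give a matching of all of $P$.* Since $|S^\beta\cap F_l|\le\beta_l$, we can label all members of $S^\beta$ with distinct slots of their own groups. The same pairing rule, applied to $S^\beta$, matches every point of $P$. Hence so does Step 2.

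In particular, $G_{R_0}$ has an edge, so some candidate radius is at most $R_0$. The largest such candidate $\rho$ has $G_\rho=G_{R_0}$, and SELECT returns at this candidate or earlier. □

### A.4 Proof of Theorem 1

If SELECT$(P_i)$ returns $(\rho,S)$, then $S$ is feasible and $\operatorname{cost}(S)\le r_i+\rho$, by Lemma 3(i) and the triangle inequality. For the prefix of Lemma 2(ii), we have $r_i\le2R_0$, and Lemma 3(ii) gives $\rho\le R_0$. The output therefore costs at most $3R_0$.

The first two stages take $O(nk)$ time if we maintain each client's distance to the current prefix. To find an augmenting path, search from the unmatched representatives. Move from a representative to its adjacent slots, and from an occupied slot to its occupant, until a free slot is reached. Slots of one group have the same neighbors, so it suffices to scan them once, when the group is first reached. One search thus takes $O(mk)$ time and space, working directly from the recorded distances.

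Each candidate radius needs at most $k+2$ searches, and there are at most $mk$ candidates. A call to SELECT therefore takes $O(m^2k^3)$ time and $O(mk)$ space. There are at most $k$ calls. □

### A.5 Additional Remarks

**Exactly $k$ suppliers.** Lu et al. assume that $\beta_l\le|F_l|$ and $\sum_l\beta_l\ge k$, and their output has exactly $k$ members. Under these assumptions, ours can be extended to size $k$ by adding suppliers from groups that are below their upper bounds. This does not increase the cost. In the stream, it suffices to store the first $\beta_l$ suppliers of each group, which takes $O(mk)$ space.

**The bound $3R_0$ is tight.** On the real line, take $C=\{-1,1\}$ and $k=2$. Let the groups be $\{0\}$, $\{-2,2\}$ and $\{10\}$, with ranges $[0,0]$, $[0,2]$ and $[1,1]$. The sets $S^\alpha=\{0,10\}$ and $S^\beta=\{-2,2\}$ give $R_0=1$. A feasible set consists of $10$ and at most one of $\pm2$, so $R^*=3$.

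## B Proofs for the Streaming Algorithm

### B.1 Proof of Lemma 4

By Lemma 2(i), the $k+1$ buffered clients are not $2R_0$-independent, so $L\le2R_0$. Let $j\ge0$ be the least index with $\Delta_j\ge\min\{2R_0,D\}$. Then $j\le J$. If $j=0$, we have $\Delta_j=L\le2R_0$. Otherwise $\Delta_j=\gamma\Delta_{j-1}<(2+\epsilon)R_0$.

Either $\Delta_j\ge2R_0$, or $\Delta_j\ge D$ and $N_j=\{c_1\}$. In both cases, $N_j$ is $2R_0$-independent throughout the stream. By Lemma 2(i), it never has more than $k$ points, so it is never discarded. □

### B.2 Proof of Theorem 2

If $|C|\le k$, the guarantee follows from Theorem 1. Otherwise, every retained $N_j$ is a maximal $\Delta_j$-independent set. By Lemma 3(i), a pair $(\rho,S)$ returned for $N_j$ has $S$ feasible and $\operatorname{cost}(S)\le\Delta_j+\rho$. For the set of Lemma 4, Lemma 3(ii) gives $\Delta_j+\rho\le(3+\epsilon)R_0$. The output satisfies the same bound.

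The algorithm stores $O(kQ)$ clients, $m$ nearest suppliers for each, and $a\le k$ spares. Together with the workspace of SELECT, this is $O(mkQ)$ space. Each arriving point takes $O(kQ)$ time. The last stage makes at most $\max\{k,Q\}$ calls to SELECT, each taking $O(m^2k^3)$ time. □
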